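\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Roman{main}}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}

\title{\textbf{The Order of Link Correlation Needed for\\ Expected Values in Variable Network Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Expected Myerson and Position Values of a variable network game depend on the joint distribution of all links. We ask how far they are determined by the joint distributions of $k$ links at a time. For communication situations with wealth in $[0,1]$, $n$ players and at most $\ell\geqslant n$ potential links, the order $k$ needed in the worst case for total payoff error $\varepsilon\leqslant 1/2$ is $\Theta\big(\min\{\ell,\sqrt{\ell\,(n+\log(1/\varepsilon))}\}\big)$. If all links are available and $\varepsilon$ is fixed, this is $\Theta(n^{3/2})$.

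The lower bound holds for every component balanced allocation rule, and already for an intermediated trade between one seller and one buyer. There exist two distributions that agree on every set of $cn^{3/2}$ links, while the probability of trade is exponentially close to one under the first and to zero under the second. As a by-product, the approximate degree of graph connectivity is $\Theta(n^{3/2})$.
\end{abstract}

\begin{description}
\item[Keywords:] Variable network game; Expected Myerson Value; Expected Position Value; correlated links; approximate degree.
\item[JEL classification:] C71, D85.
\end{description}

\section{Introduction}

Myerson (1977) proposed to divide the wealth of a cooperative game by reference to a network that determines who can communicate. In such a \emph{communication situation}, wealth depends on the network only through the player sets of its components. Borm et al.\ (1992) studied the link-based Position Value in this setting. Jackson and Wolinsky (1996) allowed wealth to depend on the network in an arbitrary way, and Slikker (2007) characterized both the Myerson Value and the Position Value for these \emph{network games}.

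A second line of work makes the network random. Calvo et al.\ (1999) and Borkotokey et al.\ (2021) let links form independently, so that one probability per link describes the model. G\'omez et al.\ (2008) and Ghintran et al.\ (2012) admit arbitrary distributions in communication situations. Chakrabarti et al.\ (2022) join the two generalizations in their \emph{variable network games}. They characterize the Expected Myerson Value and the Expected Position Value by component balance together with a fairness property. Their running example is a trade between a seller and a buyer that may pass through an intermediary.

These rules take as input the joint distribution of all $\binom n2$ links. It would be a substantial improvement if the distributions of a few links at a time were enough, at least approximately. This paper determines how far such an improvement can go.

\paragraph{Our framework: Correlations of order $k$}

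Call two distributions \emph{$k$-equivalent} if they have the same restriction to every set of at most $k$ links. The case $k=1$ retains only the link probabilities. We look for the smallest $k$ at which $k$-equivalent distributions yield nearly the same payoffs.

For general component additive network games, a parity example shows that one needs all $\binom n2$ links. For communication situations with wealth in $[0,1]$, one might expect the answer to be of order $n$, since a forest describes who can communicate. It is of order $n^{3/2}$. Theorem \ref{th:order} gives the worst-case answer up to absolute constants, jointly in the number of players, the number of potential links and the permitted total error.

The main step is Theorem \ref{th:lower}. For $k$ up to a small multiple of $n^{3/2}$, there are $k$-equivalent distributions under which a seller and a buyer almost always trade and almost never trade, respectively. No rule based on such correlations can be even roughly balanced. For $k$ up to a small multiple of $(n/\log n)^{3/2}$, the seller's own payoff can be changed by a constant. Theorem \ref{th:upper} shows that at a large multiple of $n^{3/2}$ the ambiguity is exponentially small. The three fairness properties of Chakrabarti et al.\ can then be kept exactly, with an exponentially small error in component balance.

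\paragraph{Relation to polynomial approximation}

Questions of this type go back to the approximate inclusion--exclusion problem of Linial and Nisan (1990). By a duality stated in Bogdanov et al.\ (2016), ours concerns the \emph{approximate degree} of connectivity, that is, the least degree of a polynomial in the link indicators that approximates it uniformly.

D\"urr et al.\ (2006) proved that connectivity has quantum query complexity $\Theta(n^{3/2})$. Approximate degree is at most twice quantum query complexity (Beals et al., 2001). Their algorithm, or the general one of Lin and Lin (2016), therefore gives the upper bound at constant error. Standard error reduction multiplies that bound by $\log(1/\varepsilon)$. Theorem \ref{th:upper} gives the optimal dependence on $\varepsilon$ by a direct argument.

The lower bound of D\"urr et al.\ uses the adversary method and does not transfer to approximate degree. For the latter, a bound $\Omega(n)$ is known for all nontrivial monotone graph properties (Aaronson et al., 2021). Beniamini (2022) obtained $\Omega(n^{3/2})$ for bipartite perfect matching through spectral sensitivity. We know of no published superlinear bound for connectivity. Our proof takes a different route, through an inequality for the squared Harsanyi dividends of a bounded game.

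\paragraph{Structure of the paper}

Section 2 recalls variable network games. Section 3 defines the order of link correlation and states the main result. Section 4 proves the lower bounds for the trade game. Section 5 proves the upper bound and draws the consequences for the axiomatizations. Section 6 concludes.

\section{Preliminaries: Variable network games}

Let $N$ be a set of $n\geqslant2$ players. For $T\subseteq N$, let $g_T$ be the set of all links between members of $T$. A \emph{network} is a set $g\subseteq g_N$. We write $L_i(g)$ for the links of player $i$ in $g$, $N(g)$ for the players who have a link, and $C(g)$ for the components of $g$ that contain a link. Logarithms are natural.

\subsection{Network games and distributions}

A \emph{network game} is a real function $v$ on networks with $v(\varnothing)=0$. It is \emph{component additive} if $v(g)=\sum_{h\in C(g)}v(h)$ for all $g$. It is a \emph{communication game} if $v(g)=\sum_{h\in C(g)}\omega(N(h))$ for some cooperative game $\omega$. Let $\mathbb C^N$ be the class of communication games with $0\leqslant v\leqslant1$.

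Fix a seller $S$ and a buyer $B$, and call the other players intermediaries. The \emph{trade game} $w\in\mathbb C^N$ has $w(g)=1$ if a path in $g$ joins $S$ to $B$, and $w(g)=0$ otherwise. For $n=3$ it is the example of Chakrabarti et al.\ (2022).

A \emph{variable network game} $(v,\rho)$ consists of a network game and a probability distribution $\rho$ on networks. Its expected wealth is $\E(v,\rho)=\sum_g\rho(g)v(g)$, and we use this notation for any function of the network. Let $G$ have distribution $\rho$. The \emph{extent} $g(\rho)$ is the set of links that belong to $G$ with positive probability. The \emph{restriction} $\rho_h$ is the distribution of $G\cap h$. We put
\[
\pi_\rho(h)=\Pr(h\subseteq G),\qquad \rho^{-ij}=\rho_{g_N\setminus\{ij\}},\qquad \rho^{-i}=\rho_{g_{N\setminus\{i\}}}.
\]

\subsection{The Expected Myerson and Position Values}

An \emph{allocation rule} $\Psi$ assigns a vector in $\mathbb R^N$ to $(v,\rho)$, with zero for players who have no link in $g(\rho)$. The \emph{Expected Myerson Value} $\Psi^m(v,\rho)$ is the Shapley value of the game $T\mapsto\E(v,\rho_{g_T})$. The \emph{Expected Position Value} $\Psi^p_i(v,\rho)$ is half the sum of the Shapley values of $i$'s links in the game $h\mapsto\E(v,\rho_h)$, whose players are the links in $g_N$. By linearity and the irrelevance of null players, these are the expectations of the Myerson and Position Values of the realized network.

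A rule is \emph{component balanced} if $\sum_{i\in N(h)}\Psi_i(v,\rho)=\E(v,\rho_h)$ for every component additive $v$ and every $h\in C(g(\rho))$. For such $v$ it then pays out $\E(v,\rho)$ in total. The three fairness properties require the following expressions to be symmetric in $i$ and $j$:
\begin{align*}
&\text{equal bargaining power:}&&\Psi_i(v,\rho)-\Psi_i(v,\rho^{-ij})\quad\text{for } ij\in g(\rho);\\
&\text{balanced contributions:}&&\Psi_i(v,\rho)-\Psi_i(v,\rho^{-j});\\
&\text{balanced link contributions:}&&\textstyle\sum_{jj'\in L_j(g(\rho))}\big[\Psi_i(v,\rho)-\Psi_i(v,\rho^{-jj'})\big].
\end{align*}
Chakrabarti et al.\ (2022) prove that, on component additive games, component balance and either of the first two properties characterize $\Psi^m$. Component balance and the third characterize $\Psi^p$.

\begin{lemma}\label{lem:cont}
If $|\E(v,\rho_h)-\E(v',\rho'_h)|\leqslant\delta$ for all $h$, then $\|\Psi(v,\rho)-\Psi(v',\rho')\|_1\leqslant n^2\delta$ for $\Psi\in\{\Psi^m,\Psi^p\}$.
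\end{lemma}
\begin{proof}
Every marginal contribution changes by at most $2\delta$, and hence so does every Shapley value. There are $n$ of these for $\Psi^m$ and $\binom n2$ for $\Psi^p$.
\end{proof}

\subsection{Dividends and degree}

Fix a network $\bar g$. Every real function $u$ on its subnetworks has a unique representation $u(g)=\sum_{h\subseteq g}\hat u(h)$. The numbers $\hat u(h)$ are its \emph{dividends}. We say that $u$ has \emph{degree at most $k$} if $\hat u(h)=0$ whenever $\#h>k$. This is the degree of $u$ as a multilinear polynomial in the link indicators. If $g(\rho)\subseteq\bar g$, then
\begin{equation}\label{eq:moments}
\E(u,\rho)=\sum_h\hat u(h)\,\pi_\rho(h).
\end{equation}
The Shapley value splits the worth of a unanimity game equally. For a network game $v$ this gives
\begin{equation}\label{eq:values}
\Psi^m_i(v,\rho)=\sum_{h\colon i\in N(h)}\frac{\hat v(h)\pi_\rho(h)}{\#N(h)},\qquad
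\Psi^p_i(v,\rho)=\sum_{h\neq\varnothing}\frac{\#L_i(h)}{2\,\#h}\,\hat v(h)\pi_\rho(h).
\end{equation}

\section{The order of link correlation}

\begin{definition}
Let $k\geqslant1$ be an integer. Two distributions are \textbf{$k$-equivalent}, written $\rho\equiv_k\rho'$, if $\rho_h=\rho'_h$ for all $h$ with $\#h\leqslant k$. An allocation rule has \textbf{order $k$} if $\Psi(v,\rho)=\Psi(v,\rho')$ whenever $\rho\equiv_k\rho'$.
\end{definition}

By inclusion--exclusion, $\rho\equiv_k\rho'$ if and only if $\pi_\rho(h)=\pi_{\rho'}(h)$ for all $h$ with $\#h\leqslant k$. Such distributions have the same extent. They coincide if that extent has at most $k$ links.

\begin{example}\label{ex:parity}
Let $\rho$ be uniform on the networks with an even number of links, and $\rho'$ uniform on those with an odd number. Their restrictions to any proper subset of $g_N$ are uniform, so they are $(\binom n2-1)$-equivalent. For $N=\{S,B,I\}$ and the trade game we find the following.
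\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Expected wealth & $\Psi^m$ & $\Psi^p$\\ \hline
$\rho$ & $\frac34$ & $(\frac13,\frac13,\frac1{12})$ & $(\frac5{16},\frac5{16},\frac18)$\\
$\rho'$ & $\frac12$ & $(\frac14,\frac14,0)$ & $(\frac{11}{48},\frac{11}{48},\frac1{24})$\\ \hline
\end{tabular}
\end{center}
For general $n$, let $v(g)=1$ if $g$ connects all $n$ players and $\#g$ is even, and let $v(g)=0$ otherwise. This game is component additive, and $\E(v,\rho')=0$. In a uniformly random network, some pair lacks a common neighbor with probability at most $\binom n2(3/4)^{n-2}$. Under $\rho$ that probability at most doubles, so $\E(v,\rho)\geqslant1-n^2(3/4)^{n-2}$. For general network games, therefore, not even the highest order of correlation can be ignored.
\end{example}

The example leads us to concentrate on communication games.

\begin{definition}
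Let $\Psi$ be an allocation rule and $\mathbb U$ a class of network games. The \textbf{required order} $\kappa(\Psi,\mathbb U;\ell,\varepsilon)$ is the least $k\geqslant1$ such that
\[
\|\Psi(v,\rho)-\Psi(v,\rho')\|_1\leqslant\varepsilon
\]
for all $v\in\mathbb U$ and all $\rho\equiv_k\rho'$ with $\#g(\rho)\leqslant\ell$.
\end{definition}

\begin{main}\label{th:order}
There are absolute constants $c,C>0$ with the following property. Let $n\geqslant24$, $n\leqslant\ell\leqslant\binom n2$ and $0<\varepsilon\leqslant\frac12$, and put
\[
\theta=\min\Big\{\ell,\ \sqrt{\ell\,\big(n+\log(1/\varepsilon)\big)}\Big\}.
\]
Then, for $\Psi\in\{\Psi^m,\Psi^p\}$,
\[
c\,\theta\leqslant\kappa(\Psi,\{w\};\ell,\varepsilon)\leqslant\kappa(\Psi,\mathbb C^N;\ell,\varepsilon)\leqslant C\,\theta .
\]
The first inequality holds for every component balanced allocation rule $\Psi$.
\end{main}

The proof is completed in Section \ref{sec:order}. It uses the following known duality (Bogdanov et al., 2016). For a function $f$ on the subnetworks of $\bar g$, let $d_k(f)$ be its distance in the maximum norm from the functions of degree at most $k$.

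\begin{lemma}\label{lem:dual}
The maximum of $\E(f,\rho)-\E(f,\rho')$ over all $\rho\equiv_k\rho'$ with extent contained in $\bar g$ equals $2d_k(f)$.
\end{lemma}
\begin{proof}
By \eqref{eq:moments}, subtracting a function of degree at most $k$ from $f$ leaves the difference unchanged. So the difference is at most $2d_k(f)$.

If $d_k(f)>0$, the Hahn--Banach theorem gives a signed measure $\nu$ with $\|\nu\|_1=1$ that annihilates all functions of degree at most $k$ and has $\sum_g\nu(g)f(g)=d_k(f)$. As $\nu$ annihilates constants, its positive and negative parts have mass $\frac12$ each. Take $\rho=2\nu^+$ and $\rho'=2\nu^-$.
\end{proof}

\section{Correlations that conceal whether trade takes place}

\begin{main}\label{th:lower}
Let $n\geqslant24$, $n\leqslant\ell\leqslant\binom n2$ and $1\leqslant k\leqslant10^{-6}\sqrt{n\ell}$. There exist distributions $\rho\equiv_k\rho'$ with $\#g(\rho)\leqslant\ell$ such that
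\[
\E(w,\rho)\geqslant1-10^{-n/24}\qquad\text{and}\qquad\E(w,\rho')\leqslant10^{-n/24}.
\]
\end{main}

We have not tried to optimize the constants. Under a component balanced rule, the theorem moves the total payoff by almost the whole surplus, but that change may be shared among many players. At the cost of a logarithmic factor, a fixed part of it falls on the seller.

\begin{proposition}\label{prop:seller}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and $1\leqslant k\leqslant c\,(n/\log n)^{3/2}$, there exist $\rho\equiv_k\rho'$ with
\[
\Psi_S(w,\rho)\geqslant\tfrac14\qquad\text{and}\qquad0\leqslant\Psi_S(w,\rho')\leqslant\e^{-cn/\log n}
\]
for both $\Psi=\Psi^m$ and $\Psi=\Psi^p$.
\end{proposition}

The proofs are given in Sections \ref{sec:lower} and \ref{sec:seller}.

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lower}

We first bound the dividends of a bounded function of low degree. We then describe a random sparse network on which trade is detected only by dividends of large subnetworks. Each such subnetwork occurs so rarely that the bound makes their joint effect negligible.

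\subsubsection*{A bounded function of low degree has small dividends}

The next lemma is a symmetrization argument in the tradition of Minsky and Papert (1969), applied to two correlated copies of the network.

\begin{lemma}\label{lem:energy}
Let $u$ be a function of degree at most $k$ on the subnetworks of $\bar g$, with $|u|\leqslant1$. Then for every $a>0$,
\[
\sum_h\hat u(h)^2a^{\#h}\leqslant\e^{8k\sqrt a}.
\]
\end{lemma}
\begin{proof}
First let $a\leqslant\frac12$ and $t\in[a,\frac{1+a}2]$. Draw two networks $X,Y$ by treating the links of $\bar g$ independently. A link lies in both with probability $a$, in $X$ only with probability $t-a$, in $Y$ only with probability $t-a$, and in neither with probability $1-2t+a$. The expectation of $u(X)u(Y)$ is
\[
Q(t)=\sum_{h,h'}\hat u(h)\hat u(h')\,a^{\#(h\cap h')}\,t^{\#(h\triangle h')}.
\]
Thus $Q$ is a polynomial of degree at most $2k$ with $|Q|\leqslant1$ on $[a,\frac{1+a}2]$. The sum to be bounded is $Q(0)$.

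The increasing affine map of this interval onto $[-1,1]$ sends $0$ to $-y$, where
\[
1<y=\frac{1+3a}{1-a}\leqslant1+8a\leqslant\cosh(4\sqrt a).
\]
Chebyshev's extremal inequality says that a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ has modulus at most $\cosh(d\xi)$ at $\pm\cosh\xi$. Hence $Q(0)\leqslant\cosh(8k\sqrt a)\leqslant\e^{8k\sqrt a}$.

For $a>\frac12$, comparison with the case $a=\frac12$ bounds the sum by $(2a)^k\e^{8k/\sqrt2}$. It remains to note that $\log(2a)+8/\sqrt2\leqslant8\sqrt a$. Equality holds at $a=\frac12$, and the derivatives satisfy $1/a\leqslant4/\sqrt a$ from there on.
\end{proof}

\subsubsection*{A ladder of randomly placed intermediaries}

Put
\[
q=\Big\lceil\frac{\ell}{6n}\Big\rceil,\qquad b=\Big\lfloor\frac n{6q}\Big\rfloor,\qquad r=bq-1 .
\]
The assumptions give $q\leqslant\ell/n$ and $q\leqslant n/12+1\leqslant n/6$. Hence $b\geqslant1$ and $n/12\leqslant bq\leqslant n/6$. It follows that
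\begin{equation}\label{eq:par}
r\geqslant\frac n{24}\geqslant1,\qquad q\leqslant r+1\leqslant2^r,\qquad r\sqrt q\geqslant\frac{\sqrt{n\ell}}{60}.
\end{equation}
Choose disjoint groups $N_1,\dots,N_b$ of $2q$ intermediaries each. Let $\bar g$ consist of all links within a group, between consecutive groups, from $S$ to $N_1$, and from $B$ to $N_b$. Then
\[
\#\bar g\leqslant2bq^2+4(b-1)q^2+4q\leqslant6bq^2\leqslant nq\leqslant\ell .
\]

A \emph{position} is a pair $(j,s)$ with $j\in\{0,\dots,r\}$ and $s\in\{-1,1\}$. A \emph{placement} $\sigma$ is a bijection from the $2r+2$ positions to $N_1\cup\dots\cup N_b$ that sends $(j,s)$ into $N_{1+\lfloor j/q\rfloor}$. For $x\in\{-1,1\}^r$, let $\gamma(\sigma,x)\subseteq\bar g$ consist of the links
\[
\{\sigma(j-1,s),\,\sigma(j,x_js)\}\qquad(1\leqslant j\leqslant r,\ s=\pm1)
\]
together with $\{S,\sigma(0,1)\}$ and $\{B,\sigma(r,1)\}$.

This network has $2r+2$ links. It consists of two paths that cross at step $j$ when $x_j=-1$, which is a standard encoding of parity (see, for example, D\"urr et al., 2006). The path from $S$ reaches $\sigma(r,\chi(x))$, where $\chi(x)=x_1\cdots x_r$. Writing $f=2w-1$, we have
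\begin{equation}\label{eq:parity}
f(\gamma(\sigma,x))=\chi(x).
\end{equation}
Choose $\sigma$ and $x$ independently and uniformly, and let $\Gamma=\gamma(\sigma,x)$.

\begin{claim}\label{cl:orth}
If $\#h<r$, then $\chi(x)\,\mathbf 1[h\subseteq\Gamma]$ has expectation zero.
\end{claim}

Fix $\sigma$. The presence of any given link depends on at most one coordinate of $x$. So some coordinate does not affect the indicator, and flipping it reverses $\chi(x)$. This proves Claim \ref{cl:orth}.

\begin{claim}\label{cl:spread}
For every network $h$, $\ \Pr(h\subseteq\Gamma)\leqslant\e^{2r+2}q^{2-\#h}$.
\end{claim}

This is a spread estimate of the kind used for thresholds of random graphs (Frankston et al., 2021). Fix $x$, and assume that $h\subseteq\gamma(\sigma,x)$ for some $\sigma$. Deleting the links at $S$ and $B$ from $h$ leaves a forest with $t\geqslant\#h-2$ links on $N_1\cup\dots\cup N_b$. Counting single players, it has $2r+2-t$ trees. Choose a root in each.

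In a placement with $h\subseteq\gamma(\sigma,x)$, each root has at most $2q$ possible positions. Every other player has at most two, once the position of its parent is known. There are thus at most
\[
(2q)^{2r+2-t}2^t=(2q)^{2r+2}q^{-t}
\]
such placements. The number of all placements is $((2q)!)^b\geqslant(2q/\e)^{2r+2}$. Dividing proves Claim \ref{cl:spread}.

\subsubsection*{No function of low degree approximates the trade game}

On the subnetworks of $\bar g$, write $d_k(f)=1-\eta$. Comparison with the zero function gives $\eta\geqslant0$. Let $u$ be a best approximation of degree at most $k$. Since $f=\pm1$, we have $|u|\leqslant2$ and $fu\geqslant\eta$ everywhere. By \eqref{eq:parity} and Claim \ref{cl:orth},
\[
\eta\leqslant\E_{\sigma,x}\big[\chi(x)\,u(\Gamma)\big]
=\E_{\sigma,x}\Big[\chi(x)\sum_{h\subseteq\Gamma,\ \#h\geqslant r}\hat u(h)\Big].
\]
The inner sum has at most $2^{2r+2}$ terms. The Cauchy--Schwarz inequality and Claim \ref{cl:spread} give
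\[
\eta^2\leqslant2^{2r+2}\sum_{\#h\geqslant r}\hat u(h)^2\Pr(h\subseteq\Gamma)
\leqslant(2\e)^{2r+2}q^2\sum_{\#h\geqslant r}\hat u(h)^2q^{-\#h}.
\]
Put $\tau=r\sqrt q/(4k)$. By \eqref{eq:par} and the assumption on $k$, we have $\tau\geqslant10^6/240>10\,\e^6$. With $a=\tau^2/q$ we have $q^{-\#h}\leqslant\tau^{-2r}a^{\#h}$ for $\#h\geqslant r$, and $8k\sqrt a=2r$. Lemma \ref{lem:energy}, applied to $u/2$, now yields
\[
\eta\leqslant2(2\e)^{r+1}q\,(\e/\tau)^r .
\]
By \eqref{eq:par}, $2(2\e)^{r+1}q\leqslant(4\e)^{r+1}\leqslant(4\e)^{2r}\leqslant\e^{5r}$. Therefore
\[
\eta\leqslant(\e^6/\tau)^r\leqslant10^{-r}\leqslant10^{-n/24}.
\]
Lemma \ref{lem:dual} provides $\rho\equiv_k\rho'$ with extent contained in $\bar g$ and
\[
\E(w,\rho)-\E(w,\rho')=2d_k(w)=d_k(f)=1-\eta .
\]
Both expectations lie in $[0,1]$, so Theorem \ref{th:lower} follows. \qed

\begin{remark}\label{rem:all}
The argument also applies to the event that \emph{all} players are connected. Join the unused intermediaries to $S$ by links that are always present, which does not raise the degree of an approximation. Add the link $\{B,\sigma(0,-1)\}$ to the ladder, and the links from $B$ to $N_1$ to $\bar g$. The resulting network connects all players exactly when $\chi(x)=1$.

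Claim \ref{cl:orth} is unchanged. There are now $2r+3$ variable links in the ladder, and $q^{2-\#h}$ becomes $q^{3-\#h}$ in Claim \ref{cl:spread}. This multiplies the bound on $\eta$ by $\sqrt{2q}\leqslant2^r$, so that $\eta\leqslant5^{-r}$.
\end{remark}

\subsection{Proof of Proposition \ref{prop:seller}}\label{sec:seller}

Let $s=\lceil32\log n\rceil$ and $n'=\lfloor(n-3)/s\rfloor$. Apply Theorem \ref{th:lower}, with $\ell=\binom{n'}2$, to an auxiliary set of $n'$ players with seller $S'$ and buyer $B'$. This covers all $k\leqslant c(n/\log n)^{3/2}$ for a suitable $c$.

Choose disjoint clusters $K_i\subseteq N$ of $s$ intermediaries, one for each auxiliary player $i$, and one further intermediary $I$. Turn an auxiliary network $g$ into a network $g^*$ on $N$ as follows. Replace each link $ij\in g$ by all links between $K_i$ and $K_j$. Then add the link $SI$, all links from $I$ to $K_{S'}$, and all links from $B$ to $K_{B'}$.

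Every link indicator of $g^*$ is constant or copies one link indicator of $g$. Hence the images $\rho,\rho'$ of the two auxiliary distributions are $k$-equivalent. Moreover, trade occurs in $g^*$ exactly when it occurs in $g$.

In any network, the seller's Myerson and Position Values lie in $[0,1]$, and they vanish if there is no trade. It suffices to show that both are at least $0.3$ in $g^*$ when there is trade. We use the formula of Owen (1972): a Shapley value is the integral over $t\in[0,1]$ of the expected marginal contribution when each other player is present independently with probability $t$. For $t\geqslant\frac14$,
\[
n'(1-t)^s\leqslant n'(1-t^2)^s\leqslant n\,\e^{-s/16}\leqslant1/n .
\]

For the Myerson Value, $S$ contributes one if $I$, $B$ and at least one member of every cluster are present. The value is therefore at least $(1-\frac1n)\int_{1/4}^1t^2\,dt\geqslant0.3$.

For the Position Value, the link $SI$ contributes one if the present links join $I$ to $B$. Follow a path of clusters from $K_{S'}$ to $K_{B'}$, starting at $I$. At each step there are $s$ unexamined links from the current player into the next cluster. At the last step, use the $s$ disjoint two-link paths through $K_{B'}$ to $B$. There are at most $n'$ steps, and each fails with probability at most $(1-t^2)^s$. The value is therefore at least $\frac12\cdot\frac34(1-\frac1n)\geqslant0.3$.

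Thus $\Psi_S(w,\rho)\geqslant0.3\cdot0.9>\frac14$ and $\Psi_S(w,\rho')\leqslant10^{-n'/24}$ for both values. \qed

\section{Correlations that determine the expected values}

\begin{main}\label{th:upper}
Let $v\in\mathbb C^N$, let $\rho\equiv_k\rho'$ with $\#g(\rho)\leqslant\ell$, and put $\delta=4^n\e^{-k^2/(35\ell)}$. Then
\[
|\E(v,\rho)-\E(v,\rho')|\leqslant\delta
\qquad\text{and}\qquad
\|\Psi(v,\rho)-\Psi(v,\rho')\|_1\leqslant n^2\delta
\]
for $\Psi\in\{\Psi^m,\Psi^p\}$.
\end{main}

\subsection{Proof of Theorem \ref{th:upper}}

We may assume that $k<\ell$, since otherwise $\rho=\rho'$. We let links fail at random and treat their survival probability as a complex variable. Estimates of this kind appear in Borwein et al.\ (1999) and, for erasure noise, in Polyanskiy et al.\ (2017).

\subsubsection*{Wealth under link failure grows moderately}

Let $\bar g$ be the common extent, and put $f=2v-1$, so that $|f|\leqslant1$. Go through the links of $\bar g$ in a fixed order. Skip a link if its ends are already connected by links found so far, and otherwise inspect whether it is present. The procedure finds a spanning forest of the realized network. This forest has fewer than $n$ links, and it determines $f$ because $v$ is a communication game.

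For a possible outcome $\lambda$ of the procedure, let $\lambda^+$ and $\lambda^-$ be the sets of inspected links found present and absent. Let $f_\lambda$ be the resulting value of $f$. For $g\subseteq\bar g$ and $z\in[0,1]$, let $F_g(z)$ be the expectation of $f$ when each link of $g$ survives independently with probability $z$. Then
\begin{align}
F_g(z)&=\sum_{h\subseteq g}\hat f(h)\,z^{\#h}\label{eq:F1}\\
&=\sum_{h\subseteq g}f(h)\,z^{\#h}(1-z)^{\#g-\#h}\label{eq:F2}\\
&=\sum_{\lambda\colon\lambda^+\subseteq g}f_\lambda\,z^{\#\lambda^+}(1-z)^{\#(\lambda^-\cap g)}.\label{eq:F3}
\end{align}
These are polynomial identities, so they hold for all complex $z$.

\begin{claim}\label{cl:growth}
For all complex $z$ we have $|F_g(z)|\leqslant\e^{2\ell|z|}$. If $|1-z|<1$, then also
\[
|F_g(z)|\leqslant\Big(\frac{|z|}{1-|1-z|}\Big)^n .
\]
\end{claim}

By \eqref{eq:F2}, $|F_g(z)|\leqslant(|z|+|1-z|)^{\#g}\leqslant(1+2|z|)^\ell$, which gives the first bound. For the second, put $t=1-|1-z|$, so that $0<t\leqslant\min\{1,|z|\}$. By \eqref{eq:F3} and $\#\lambda^+\leqslant n$,
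\[
|F_g(z)|\leqslant(|z|/t)^n\sum_{\lambda\colon\lambda^+\subseteq g}t^{\#\lambda^+}(1-t)^{\#(\lambda^-\cap g)} .
\]
The last sum is the total probability of all outcomes at survival probability $t$, and so equals one. This proves Claim \ref{cl:growth}.

\subsubsection*{Equivalent distributions yield nearly the same wealth}

Define the polynomial
\[
H(z)=\tfrac12\sum_g\big(\rho(g)-\rho'(g)\big)F_g(z).
\]
It obeys both bounds of Claim \ref{cl:growth}, and $H(1)=\E(v,\rho)-\E(v,\rho')$. By \eqref{eq:F1} and $k$-equivalence, it is divisible by $z^k$. On the circle $|z|=k/(2\ell)$ we have $|H|\leqslant\e^k$. The maximum principle for $H(z)/z^k$ gives
\begin{equation}\label{eq:small}
|H(z)|\leqslant(\Lambda|z|)^k\quad\text{for }|z|\leqslant\frac k{2\ell},\qquad\text{where }\Lambda=\frac{2\e\ell}k\geqslant2\e .
\end{equation}

Now let $\zeta=\frac34+\mathrm iy$ with $y$ real, and $z=1/\zeta$. Then $|1-z|^2=1-\frac12|z|^2$, so $1-|1-z|\geqslant\frac14|z|^2$. Claim \ref{cl:growth} gives $|H(z)|\leqslant(4|\zeta|)^n$. If $|y|\geqslant\Lambda$, then \eqref{eq:small} gives $|H(z)|\leqslant(\Lambda/|y|)^k$. Since $4|\zeta|>1$, for all $y$ we have
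\begin{equation}\label{eq:line}
\log|H(1/\zeta)|\leqslant n\log(4|\zeta|)-k\log^+(|y|/\Lambda),
\end{equation}
where $\log^+=\max\{\log,0\}$.

The function $\zeta\mapsto H(1/\zeta)$ is bounded and analytic on $\operatorname{Re}\zeta\geqslant\frac34$. Hence $\log|H(1)|$ is at most the integral of \eqref{eq:line} against the Poisson kernel of this half-plane at the point $1$, which is
\[
P(y)=\frac1{4\pi(y^2+1/16)} .
\]
Poisson's formula for $\log|\zeta|$ gives $\int\log|\frac34+\mathrm iy|\,P(y)\,dy=\log1=0$. For $|y|\geqslant\Lambda$ we have $y^2+\frac1{16}\leqslant1.01y^2$, so
\[
\int\log^+(|y|/\Lambda)\,P(y)\,dy
\geqslant\frac1{2.02\,\pi}\int_\Lambda^\infty\frac{\log(y/\Lambda)}{y^2}\,dy
=\frac1{2.02\,\pi\Lambda}\geqslant\frac k{35\ell}.
\]
Therefore $|H(1)|\leqslant4^n\e^{-k^2/(35\ell)}=\delta$, which is the first assertion.

For every network $h$, the restrictions $\rho_h$ and $\rho'_h$ are again $k$-equivalent, with at most $\ell$ links in their extent. The first assertion applies to them, and Lemma \ref{lem:cont} gives the second. \qed

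\subsection{Proof of Theorem \ref{th:order}}\label{sec:order}

\subsubsection*{Order $C\theta$ is sufficient}

The required order is at most $\ell$, because $\ell$-equivalent distributions with $\#g(\rho)\leqslant\ell$ coincide. Since $n^24^n\leqslant\e^{3n}$, Theorem \ref{th:upper} shows that every $k$ with $k^2\geqslant35\ell\,(3n+\log(1/\varepsilon))$ is also sufficient. The middle inequality of the theorem follows from $w\in\mathbb C^N$.

\subsubsection*{Order $c\theta$ is necessary}

Let $\Psi$ be component balanced and $k=\kappa(\Psi,\{w\};\ell,\varepsilon)$. Summing payoffs gives
\begin{equation}\label{eq:wealth}
|\E(w,\rho)-\E(w,\rho')|\leqslant\varepsilon\quad\text{whenever }\rho\equiv_k\rho'\text{ and }\#g(\rho)\leqslant\ell .
\end{equation}
As $\varepsilon\leqslant\frac12$, Theorem \ref{th:lower} forces $k>10^{-6}\sqrt{n\ell}$.

For the dependence on $\varepsilon$ we use a theorem of Buhrman et al.\ (1999), stated in this form by de Wolf (2008). For $2^{-M}\leqslant\beta\leqslant\frac13$, a polynomial that approximates the OR of $M$ bits within $\beta$ at every point has degree $\Omega(\sqrt{M\log(1/\beta)})$. By monotonicity, the degree is $\Omega(M)$ for smaller $\beta$.

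Take two disjoint sets of $s=\lfloor\sqrt\ell/2\rfloor$ intermediaries. Let $\bar g$ join $S$ to the first set, $B$ to the second, and the two sets completely to each other. It has $s^2+2s\leqslant\ell$ links, so $d_k(w)\leqslant\varepsilon/2$ on $\bar g$ by \eqref{eq:wealth} and Lemma \ref{lem:dual}. When the links at $S$ and $B$ are held present, $w$ is the OR of the other $M=s^2\geqslant\ell/16$ links. Hence
\[
k=\Omega\big(\min\{\ell,\sqrt{\ell\log(1/\varepsilon)}\}\big).
\]
The larger of our two lower bounds is at least $c\theta$ for an absolute $c>0$. \qed

\medskip
The lower bound used only \eqref{eq:wealth}. Taking $\ell=\binom n2$ and applying Lemma \ref{lem:dual}, Theorem \ref{th:upper} and Remark \ref{rem:all}, we obtain the following.

\begin{corollary}
For $0<\varepsilon\leqslant\frac14$, the least degree of a polynomial in the link indicators that approximates two-terminal connectivity within $\varepsilon$ on all networks on $n$ players is
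\[
\Theta\big(\min\{n^2,\ n\sqrt{n+\log(1/\varepsilon)}\}\big).
\]
For connectivity of all players and $\varepsilon=\frac14$, it is $\Theta(n^{3/2})$.
\end{corollary}

\subsection{Consequences for the axiomatizations}

We can now say at which order the axioms of Chakrabarti et al.\ (2022) become approximately attainable for communication games.

\begin{corollary}
Let $n\geqslant24$.
\begin{itemize}
\item[\rm(a)] If $1\leqslant k\leqslant10^{-7}n^{3/2}$, then for every allocation rule $\Psi$ of order $k$ there is a distribution $\rho$ with
\[
\Big|\sum_{i\in N}\Psi_i(w,\rho)-\E(w,\rho)\Big|\geqslant\tfrac12-10^{-n/24}.
\]
\item[\rm(b)] If $k\geqslant9n^{3/2}$, there are two allocation rules of order $k$ for the games in $\mathbb C^N$ with the following properties. The first satisfies equal bargaining power and balanced contributions, and the second satisfies balanced link contributions. They are within $\e^{-n}$ of $\Psi^m$ and $\Psi^p$, respectively, in the norm $\|\cdot\|_1$. In particular, they satisfy component balance up to $\e^{-n}$.
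\end{itemize}
\end{corollary}
\begin{proof}
For (a), take $\ell=\binom n2$ in Theorem \ref{th:lower}. The rule pays the same total under both distributions, so it errs by the stated amount under one of them.

For (b), let $\ell=\binom n2$ and let $\delta$ be as in Theorem \ref{th:upper}. Then $n^2\delta\leqslant\e^{-n}$. By that theorem and Lemma \ref{lem:dual}, we can choose for each $v\in\mathbb C^N$ a function $u$ of degree at most $k$ within $\delta/2$ of $v$. The network game $v^*=u-u(\varnothing)$ is within $\delta$ of $v$. Define the two rules as $\Psi^m(v^*,\rho)$ and $\Psi^p(v^*,\rho)$. They have order $k$ by \eqref{eq:values}, and Lemma \ref{lem:cont} gives the error bound.

Removing a link sets $\pi_\rho(h)$ to zero for the networks $h$ that contain it and leaves the other values unchanged. Write $D(h)=\widehat{v^*}(h)\pi_\rho(h)$. By \eqref{eq:values}, the three fairness expressions are
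\[
\sum_{h\ni ij}\frac{D(h)}{\#N(h)},\qquad
\sum_{h\colon i,j\in N(h)}\frac{D(h)}{\#N(h)},\qquad
\sum_{h\neq\varnothing}\frac{\#L_i(h)\,\#L_j(h)}{2\,\#h}\,D(h).
\]
Each is symmetric in $i$ and $j$.
\end{proof}

\section{Concluding remarks}

Dropping the independence of links makes expected values depend on correlations of very high order. For general network games all links can matter jointly. For communication situations with wealth in $[0,1]$, the worst-case order at a fixed total error is $n^{3/2}$, and a single intermediated trade already attains it.

Three questions remain. For the seller's own payoff, our bounds differ by a factor $(\log n)^{3/2}$, and we do not know whether a logarithmic factor is necessary. Theorem \ref{th:order} concerns the worst extent of a given size, and one may ask for the required order on each individual extent. Finally, the distributions of Theorem \ref{th:lower} are obtained by duality. It would be of interest to know whether a model of strategic network formation produces distributions of this kind.

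\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aaronson, S., S. Ben-David, R. Kothari, S. Rao and A. Tal (2021): ``Degree vs.\ approximate degree and quantum implications of Huang's sensitivity theorem,'' \emph{Proceedings of STOC}. arXiv:2010.12629.

Beals, R., H. Buhrman, R. Cleve, M. Mosca and R. de Wolf (2001): ``Quantum lower bounds by polynomials,'' \emph{Journal of the ACM}, 48, 778--797.

Beniamini, G. (2022): ``The approximate degree of bipartite perfect matching,'' arXiv:2004.14318.

Bogdanov, A., Y. Ishai, E. Viola and C. Williamson (2016): ``Bounded indistinguishability and the complexity of recovering secrets,'' \emph{Proceedings of CRYPTO}.

Borkotokey, S., S. Chakrabarti, R. P. Gilles, L. Gogoi and R. Kumar (2021): ``Probabilistic network values,'' \emph{Mathematical Social Sciences}, 113, 169--180.

Borm, P., G. Owen and S. Tijs (1992): ``On the position value for communication situations,'' \emph{SIAM Journal on Discrete Mathematics}, 5, 305--320.

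Borwein, P., T. Erd\'elyi and G. K\'os (1999): ``Littlewood-type problems on $[0,1]$,'' \emph{Proceedings of the London Mathematical Society}, 79, 22--46.

Buhrman, H., R. Cleve, R. de Wolf and C. Zalka (1999): ``Bounds for small-error and zero-error quantum algorithms,'' \emph{Proceedings of FOCS}, 358--368.

Calvo, E., J. Lasaga and A. van den Nouweland (1999): ``Values of games with probabilistic graphs,'' \emph{Mathematical Social Sciences}, 37, 79--95.

Chakrabarti, S., L. Gogoi, R. P. Gilles, S. Borkotokey and R. Kumar (2022): ``Expected values for variable network games,'' arXiv preprint, August 2021, revised October 2022.

de Wolf, R. (2008): ``A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions,'' \emph{Quantum Information and Computation}, 8, 943--950.

D\"urr, C., M. Heiligman, P. H{\o}yer and M. Mhalla (2006): ``Quantum query complexity of some graph problems,'' \emph{SIAM Journal on Computing}, 35, 1310--1328.

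Frankston, K., J. Kahn, B. Narayanan and J. Park (2021): ``Thresholds versus fractional expectation-thresholds,'' \emph{Annals of Mathematics}, 194, 475--495.

Ghintran, A., E. Gonz\'alez-Arang\"uena and C. Manuel (2012): ``A probabilistic position value,'' \emph{Annals of Operations Research}, 201, 183--196.

G\'omez, D., E. Gonz\'alez-Arang\"uena, C. Manuel and G. Owen (2008): ``A value for generalized probabilistic communication situations,'' \emph{European Journal of Operational Research}, 190, 539--556.

Jackson, M. O. and A. Wolinsky (1996): ``A strategic model of social and economic networks,'' \emph{Journal of Economic Theory}, 71, 44--74.

Lin, C. Y.-Y. and H.-H. Lin (2016): ``Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester,'' \emph{Theory of Computing}, 12. arXiv:1410.0932.

Linial, N. and N. Nisan (1990): ``Approximate inclusion-exclusion,'' \emph{Combinatorica}, 10, 349--365.

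Minsky, M. and S. Papert (1969): \emph{Perceptrons}, MIT Press.

Myerson, R. B. (1977): ``Graphs and cooperation in games,'' \emph{Mathematics of Operations Research}, 2, 225--229.

Owen, G. (1972): ``Multilinear extensions of games,'' \emph{Management Science}, 18, P64--P79.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017): ``Sample complexity of population recovery,'' \emph{Proceedings of COLT}.

Slikker, M. (2007): ``Bidding for surplus in network allocation problems,'' \emph{Journal of Economic Theory}, 137, 493--511.

\endgroup
\end{document}
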